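# Drift in Transaction-Level Asset Price Models: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Hurvich and Soulier found the limiting distribution of the log price in a pure-jump model with drift, and deduced that of a ratio statistic for the growth rate. We prove both results from Chebyshev's inequality and the ordinary central limit theorem, with no functional limit theorem, tightness argument or maximal inequality. We also give a direct proof that subsampling the ratio statistic is valid. This proof shows that no weak dependence condition is needed when the limit process has ergodic increments. It covers every case of the original subsampling theorem except one borderline case, which we show to be false.

## 1 Introduction

When prices move only at transactions and each move has a nonzero mean, fluctuations in the number of transactions pass into the log price. Cao, Hurvich and Soulier (2012), henceforth CHS, showed that these fluctuations can determine both the rate of convergence and the limit law of the average return. Their main result consists of a limit theorem for the log price (their Proposition 2.1) and its consequence for a self-normalized ratio (their Theorem 3.1). They then calibrate a test by subsampling (their Theorem 4.1). We use the numbering of the January 2015 version of their paper, and give our statements the same numbers.

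The proof in CHS rests on Theorem 3.1 of Aue, Horváth, Hurvich and Soulier (2014), a functional limit theorem for randomly indexed sums in Skorohod's topology. It also needs these sums to converge jointly with the counts that index them. We avoid both steps by replacing each random index with a deterministic one. Chebyshev's inequality bounds the error, and the terms that remain are independent. Replacing the index is a classical device; see Anscombe (1952) and Rényi (1957). Closely related limit laws for sums with an independent index are due to Robbins (1948), Dobrushin (1955) and Finkelstein and Tucker (1989). Our point is that the most elementary form of the device gives the whole result.

For subsampling, which goes back to Politis and Romano (1994), CHS refer to arguments in Jach, McElroy and Politis (2012) and McElroy and Jach (2012). We clear the denominator of the ratio, after which one variance bound suffices. Lipschitz smoothing of indicators is used in this context by Doukhan, Prohl and Robert (2011), and the reduction to lags of order $\varepsilon n$ appears in Bai and Taqqu (2017). The latter authors allow every block size $b=o(n)$ for general statistics in a class of subordinated Gaussian models. Our ergodicity condition gives the same range for the ratio statistic without Gaussian structure. Its proof uses the averaging over shifts familiar from van der Corput's inequality.

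Sections 2, 3 and 4 state the results on the log price, the ratio statistic and subsampling. Section 5 gives examples, and Section 6 reviews the role of the assumptions. All proofs are in Section 7.

## 2 A Model for Log Price

Let $N_1,N_2$ be point processes, and let $N_i(t)$ count the points in $(0,t]$. They need be neither stationary nor simple. The log price is
$$
y(t)=\sum_{i=1}^2\sum_{k=1}^{N_i(t)}(\mu_i+e_{i,k}+\eta_{i,k}),\qquad t\ge0 .
$$
The $\mu_i$ are constants. The efficient shocks $\{e_{1,k}\}$ and $\{e_{2,k}\}$ are centered i.i.d. sequences with finite variances $\sigma_1^2$ and $\sigma_2^2$, independent of each other and of $(N_1,N_2)$. The microstructure noise $\{\eta_{i,k}\}$ may depend on everything else.

We write $\xrightarrow{\mathbb P}$, $\xrightarrow{d}$ and $\xrightarrow{fi.di.}$ for convergence in probability, in distribution and of finite dimensional distributions.

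**Assumption 2.1.** The processes $N_1$ and $N_2$ are independent. For some $\gamma\in[1/2,1)$, constants $\lambda_i$ and processes $A_i$, not both zero,
$$
\{n^{-\gamma}(N_i(nt)-\lambda_int),\ t\ge0\}\xrightarrow{fi.di.}A_i,\qquad i=1,2 .
$$

**Assumption 2.2.** For $i=1,2$, $\ \max_{m\le n}\big|\sum_{k=1}^m\eta_{i,k}\big|=o_P(\sqrt n)$.

These are the assumptions of CHS. Their Assumption 2.1 displays only $\gamma\ge1/2$, but their text specifies the range $[1/2,1)$ and their proof uses it. Remark 7.1 treats $\gamma\ge1$.

Put $\mu^*=\lambda_1\mu_1+\lambda_2\mu_2$ and $\sigma^2=\lambda_1\sigma_1^2+\lambda_2\sigma_2^2$. Let $\rho=1/2$ if $\mu_1=\mu_2=0$, and $\rho=\gamma$ otherwise. Take $A_1$, $A_2$ and a standard Brownian motion $B$ to be independent, and define
$$
Y_n(t)=n^{-\rho}\big(y(nt)-\mu^*nt\big),\qquad
A=\begin{cases}\mu_1A_1+\mu_2A_2 & \text{if }\rho>1/2,\\ \mu_1A_1+\mu_2A_2+\sigma B& \text{if }\rho=1/2 .\end{cases}
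$$

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, $y(t)/t\xrightarrow{\mathbb P}\mu^*$ as $t\to\infty$, and $Y_n\xrightarrow{fi.di.}A$ as $n\to\infty$.*

## 3 Inference for the trend

Let $\bar r(t)=y(t)/t$ be the average return. The statistic of CHS for testing $H_0:\mu^*=\mu_0^*$ is
$$
T_n=\frac{\bar r(n)-\mu_0^*}{|\bar r(n)-\bar r(n/2)|}.
$$
For $u\neq0$ we read $u/0$ as $\pm\infty$, according to the sign of $u$. A sample statistic of the form $0/0$ is set to $0$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. If $\mu^*=\mu_0^*$, then*
$$
T_n\xrightarrow{d}\frac{A(1)}{|A(1)-2A(1/2)|}\tag{3.1}
$$
*whenever the right side is defined, that is, almost surely not $0/0$. If $\mu^*>\mu_0^*$, then $T_n\xrightarrow{\mathbb P}+\infty$. If $\mu^*<\mu_0^*$, then $T_n\xrightarrow{\mathbb P}-\infty$.*

The proviso, which CHS leave implicit, only says that (3.1) has a meaning. It holds automatically when $\rho=1/2$ and $\sigma>0$.

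## 4 Subsampling

Let $r_k=y(k)-y(k-1)$. Let $b=b_n$ be even, with $b\to\infty$ and $b/n\to0$, and put $M=n-b+1$. For $0\le t<M$, define
$$
T_{n,b,t}=\frac{\frac1b\sum_{k=t+1}^{t+b}r_k-\bar r(n)}{\big|\frac1b\sum_{k=t+1}^{t+b}r_k-\frac2b\sum_{k=t+1}^{t+b/2}r_k\big|},
\qquad
\hat D_{n,b}(x)=\frac1M\sum_{t=0}^{M-1}1_{\{T_{n,b,t}\le x\}} .
$$
With $c_{n,b}(p)=\inf\{x:\hat D_{n,b}(x)\ge p\}$, the test of level $\alpha\in(0,1)$ rejects $H_0$ when $T_n<c_{n,b}(\alpha/2)$ or $T_n>c_{n,b}(1-\alpha/2)$. Let $D_n$ be the distribution function of $T_n$ computed with $\mu_0^*=\mu^*$. The estimator is called *consistent* if $\hat D_{n,b}(x)-D_n(x)\xrightarrow{\mathbb P}0$ for every $x$.

The returns are *$\theta$-weakly dependent* with rate $\theta_h$ if
$$
\big|\mathrm{cov}\big(f(r_{i_1},\dots,r_{i_u}),\,g(r_{j_1},\dots,r_{j_v})\big)\big|\le v\,\|f\|_\infty\,\mathrm{Lip}(g)\,\theta_h\tag{4.1}
$$
for all $i_1<\dots<i_u\le i_u+h\le j_1<\dots<j_v$ and all bounded Lipschitz $f$ and $g$. Lipschitz constants refer to the $\ell^1$ norm.

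**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $\{r_k\}$ is strictly stationary, and that the limit in (3.1) is a real random variable with a continuous distribution function $D$. Assume one of the following:*

*(a) the returns are $\theta$-weakly dependent, and $b^{1-\rho}\theta_{\lfloor\varepsilon n\rfloor}\to0$ for every $\varepsilon>0$;*

*(b) the stationary sequence $\Delta_j=A(j/2)-A((j-1)/2)$, $j\ge1$, is ergodic.*

*Then $\hat D_{n,b}$ is consistent, the size of the test tends to $\alpha$, and its power tends to $1$ whenever $\mu^*\ne\mu_0^*$.*

CHS assume $\theta_h=O(h^{-a}L(h))$ with $L$ slowly varying. They allow every $b$ if $a\ge1/2$. If $a<1/2$, they require $b=O(n^\zeta)$, up to a slowly varying factor, for some $\zeta<2a$. Under their assumption,
$$
b^{1-\rho}\theta_{\lfloor\varepsilon n\rfloor}=O\big(b^{1-\rho}n^{-a}L(n)\big),\qquad 1-\rho\le 1/2 .
$$
Hence (a) holds in all their cases with $a\neq1/2$. It also holds when $a=1/2$, provided that $\rho>1/2$ or $L$ is bounded. In the only case left, $a=\rho=1/2$ with $L$ unbounded, their statement is false by Proposition 5.1 below.

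## 5 Examples

### 5.1 Lévy and fractional Brownian limits

Suppose that each $A_i$ is a Lévy process or a multiple of a fractional Brownian motion, as in the examples of CHS. Then $\{\Delta_j\}$ is a sum of independent sequences, each either i.i.d. or stationary Gaussian with covariances tending to zero. Such a sum is mixing, so (b) holds. If the returns are stationary and $D$ is continuous, every $b\to\infty$ with $b/n\to0$ is therefore admissible.

For the long memory Cox model with Hurst index $H$, this makes the weak dependence calculation in Lemma 9.2 of CHS unnecessary. It also removes the restriction $\zeta<4-4H$ that their Proposition 5.1 imposes when $H>3/4$.

### 5.2 The borderline rate

**Proposition 5.1.** *There is a model satisfying Assumptions 2.1 and 2.2 with $\gamma=1/2$, with stationary returns, continuous $D$ and $\theta_h=O(h^{-1/2}\sqrt{\log h})$, in which $\hat D_{n,b}$ is inconsistent for some $b\to\infty$ with $b/n\to0$.*

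This example only delimits Theorem 4.1. No other proof uses it.

## 6 Discussion: The Role of the Assumptions

The theorem of Aue et al. (2014) concerns entire paths, and allows the efficient shocks to depend on the counts. Neither feature is needed here. Since the conclusion is finite dimensional, errors can be estimated at one time point at a time. Since the shocks are independent of the counts, a conditional variance provides the estimate.

In Theorem 4.1, weak dependence serves only to give a law of large numbers for the blocks. Under (b), that law is inherited from the limit process.

## 7 Proofs

**Proof of Proposition 2.1.** Write $S_i(m)=\sum_{k=1}^me_{i,k}$ and $H_i(m)=\sum_{k=1}^m\eta_{i,k}$. Since $\gamma<1$ and $N_i$ is nondecreasing, Assumption 2.1 gives $N_i(s)/s\xrightarrow{\mathbb P}\lambda_i$ as $s\to\infty$ through the reals.

Let $m=\lfloor\lambda_is\rfloor$. Given $N_i$, the difference $S_i(N_i(s))-S_i(m)$ has mean zero and variance $\sigma_i^2|N_i(s)-m|$. By Chebyshev's inequality and bounded convergence, for every $\varepsilon>0$,
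$$
\mathbb P\big(|S_i(N_i(s))-S_i(m)|>\varepsilon\sqrt s\big)\le\mathbb E\Big[\min\Big(1,\frac{\sigma_i^2|N_i(s)-m|}{\varepsilon^2s}\Big)\Big]\to0 .\tag{7.1}
$$
Also, $N_i(s)\le(\lambda_i+1)s$ with probability tending to one, so Assumption 2.2 gives $H_i(N_i(s))=o_P(\sqrt s)$. Therefore
$$
y(s)-\mu^*s=\sum_{i=1}^2\mu_i\big(N_i(s)-\lambda_is\big)+\sum_{i=1}^2S_i(\lfloor\lambda_is\rfloor)+o_P(\sqrt s).\tag{7.2}
$$
The right side is $o_P(s)$, which proves the first claim.

Now put $s=nt$. The four processes in the two sums are independent, so their limits may be taken separately. The counts are covered by Assumption 2.1. The central limit theorem, applied to disjoint blocks of shocks, gives $n^{-1/2}\sum_iS_i(\lfloor\lambda_in\,\cdot\rfloor)\xrightarrow{fi.di.}\sigma B$. Dividing (7.2) by $n^\rho$ proves the second claim. ∎

**Proof of Theorem 3.1.** Since $\bar r(nt)=\mu^*+n^{\rho-1}Y_n(t)/t$,
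$$
T_n=\frac{Y_n(1)+n^{1-\rho}(\mu^*-\mu_0^*)}{|Y_n(1)-2Y_n(1/2)|}.
$$
The map $(u,v)\mapsto u/|u-2v|$ is continuous from $\mathbb R^2\setminus\{0\}$ to $[-\infty,\infty]$. Under $H_0$, Proposition 2.1 therefore gives (3.1). Otherwise the denominator is $O_P(1)$, while the numerator diverges in probability with the sign of $\mu^*-\mu_0^*$. ∎

**Remark 7.1.** If $\gamma\ge1$, then $N_i(nt)=O_P(n^\gamma)$. The conditional Chebyshev bound with $m=0$, together with Assumption 2.2, shows that $S_i(N_i(nt))$ and $H_i(N_i(nt))$ are $O_P(n^{\gamma/2})$. Thus $n^{-\gamma}(y(nt)-\mu^*nt)$ still has the finite dimensional limit $\mu_1A_1+\mu_2A_2$, and (3.1) follows for this limit as before.

The other assertions can fail. For instance, let $N_1$ be Poisson with a nonconstant random rate $\Lambda$, let $N_2$ be an ordinary Poisson process, and take $\mu_1=1$, $\mu_2=0$. Then $\gamma=1$ and $y(t)/t\xrightarrow{\mathbb P}\Lambda$.

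**Proof of Theorem 4.1.** We have $T_{n,b,t}=(U_t-\delta_n)/|V_t|$, where
$$
U_t=b^{-\rho}\sum_{k=t+1}^{t+b}(r_k-\mu^*),\qquad
V_t=b^{-\rho}\sum_{k=t+1}^{t+b/2}(r_{k+b/2}-r_k),\qquad
\delta_n=(b/n)^{1-\rho}\,Y_n(1)\xrightarrow{\mathbb P}0 .
$$
Fix $x$ and put $Z_t=U_t-x|V_t|$. This is a stationary sequence, and Proposition 2.1 gives
$$
Z_0\xrightarrow{d}Z=A(1)-x|A(1)-2A(1/2)| .
$$
We claim that for every Lipschitz $g:\mathbb R\to[0,1]$,
$$
\bar g_n=\frac1M\sum_{t=0}^{M-1}g(Z_t)\xrightarrow{\mathbb P}\mathbb E[g(Z)] .\tag{7.3}
$$

Assume (a), and let $h=\lfloor\varepsilon n\rfloor$. The variable $Z_t$ is a function of $b$ consecutive returns, with Lipschitz constant at most $(1+|x|)b^{-\rho}$. Bound the covariances at lags below $b+h$ by $1$, and the others by (4.1). This gives
$$
\mathrm{var}(\bar g_n)\le\frac{2(b+h)}M+(1+|x|)\,\mathrm{Lip}(g)\,b^{1-\rho}\theta_h\to2\varepsilon .
$$
Since $\varepsilon$ is arbitrary and $\mathbb E[\bar g_n]\to\mathbb E[g(Z)]$, (7.3) follows.

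Assume (b), and fix $J\geq1$. For $0\le j<J$, replacing every $Z_t$ by $Z_{t+jb/2}$ changes $\bar g_n$ by at most $Jb/M$. Averaging over $j$ and using stationarity, we get
$$
\mathbb E\big|\bar g_n-\mathbb E[g(Z)]\big|\le\frac{Jb}M+\mathbb E\Big|\frac1J\sum_{j=0}^{J-1}g(Z_{jb/2})-\mathbb E[g(Z)]\Big| .
$$
By Proposition 2.1, the right side converges as $n\to\infty$ to
$$
\mathbb E\Big|\frac1J\sum_{j=1}^{J}g\big(\Delta_j+\Delta_{j+1}-x|\Delta_{j+1}-\Delta_j|\big)-\mathbb E[g(Z)]\Big| .
$$
This tends to $0$ as $J\to\infty$ by the mean ergodic theorem, so (7.3) holds again.

On the event $|\delta_n|<\varepsilon$ we have, even when $V_t=0$,
$$
1_{\{Z_t\le-\varepsilon\}}\le1_{\{T_{n,b,t}\le x\}}\le1_{\{Z_t\le\varepsilon\}} .
$$
Apply (7.3) to the two functions that fall linearly from $1$ to $0$ on $[-2\varepsilon,-\varepsilon]$ and on $[\varepsilon,2\varepsilon]$ respectively, and are constant elsewhere. We obtain
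$$
\mathbb P(Z\le-2\varepsilon)-o_P(1)\le\hat D_{n,b}(x)\le\mathbb P(Z\le2\varepsilon)+o_P(1).
$$
The hypothesis on $D$ gives $\mathbb P(Z<0)=\mathbb P(Z\le0)=D(x)$. Hence $\hat D_{n,b}(x)\xrightarrow{\mathbb P}D(x)$, whatever the value of $\mu_0^*$. Theorem 3.1 gives $D_n(x)\to D(x)$, and consistency follows.

Finally, let $0<\varepsilon<\min(p,1-p)$ and choose $x_\pm$ with $D(x_\pm)=p\pm\varepsilon$. With probability tending to one, $x_-\le c_{n,b}(p)\le x_+$. Since $\varepsilon$ is arbitrary, under $H_0$ both $\mathbb P(T_n<c_{n,b}(p))$ and $\mathbb P(T_n\le c_{n,b}(p))$ tend to $p$. So the size tends to $\alpha$. Under the alternative, the critical values are $O_P(1)$ and $|T_n|\xrightarrow{\mathbb P}\infty$, so the power tends to $1$. ∎

**Proof of Proposition 5.1.** We superpose pulses of all widths, in the spirit of Cioczek-Georges and Mandelbrot (1996), and modulate them by a random phase that changes very slowly.

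*The pulses.* Let $\psi(u)=\max(0,\min(u,1-u))$ and $K_t(x,s)=\psi((t-x)/s)-\psi(-x/s)$. For $s,t>0$, scaling gives $\int K_t(x,s)^2\,dx=t\,q(s/t)$, with $0<q(u)\le2\min(u,1/u)$. The function
$$
\kappa(\omega)=\int_0^\infty q(u)u^{2\mathrm i\omega-1}\,du
$$
is continuous, and $0<\kappa(0)\le4$. Fix $\omega\in(0,1)$ with $\kappa(\omega)\ne0$.

Let $W$ be a real Gaussian white noise on $\mathbb R\times(0,\infty)$ with control measure $dx\,ds/s$. Let $W'$ be an independent standard complex Gaussian white noise on $\mathbb R$. For $s\ge3$, let $\Phi(x,s)$ be the argument of
$$
\xi(x,s)=\int_{x-s\log s}^{x-s}(x-u)^{-1/2}\,W'(du).
$$
Define, conditionally on $W'$,
$$
X(t)=\iint_{s\ge3}K_t(x,s)\cos\big(\omega\log s+\Phi(x,s)\big)\,W(dx,ds).
$$
The process $X$ has stationary increments. Given $W'$, an increment over an interval of length $d$ is centered Gaussian with variance at most $4d$.

*The scaling limit.* For fixed $s>0$ and $R<\infty$, the quantity $\mathbb E|\xi(bx,bs)-\xi(0,b)|^2$ stays bounded as $b\to\infty$, uniformly in $|x|\le R$. Indeed, it is the squared $L^2(dv)$ distance between
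$$
(x+v)^{-1/2}1_{\{s\le x+v\le s\log(bs)\}}\quad\text{and}\quad v^{-1/2}1_{\{1\le v\le\log b\}} .
$$
These kernels are bounded, they differ by $O(v^{-3/2})$ on their common support, and the ratio of their upper endpoints tends to $s$. On the other hand, $\xi(0,b)$ is complex Gaussian with variance $\log\log b\to\infty$. Consequently
$$
\sup_{|x|\le R}\mathbb E\big|e^{\mathrm i\Phi(bx,bs)}-e^{\mathrm i\Phi(0,b)}\big|^2\to0 .\tag{7.4}
$$

The angle $\varphi_b=\omega\log b+\Phi(0,b)$ is uniform modulo $2\pi$ and independent of $W$. Substitute $(bx,bs)$ for $(x,s)$ in the integral for $b^{-1/2}X(bt)$. By (7.4) and dominated convergence, replacing $\Phi(bx,bs)$ by $\Phi(0,b)$ and dropping the restriction $s\ge3/b$ cause an error that vanishes in $L^2$. Thus
$$
\big(\varphi_b,\ b^{-1/2}X(b\,\cdot)\big)\xrightarrow{fi.di.}(\varphi,G),\qquad G(t)=\iint K_t(x,s)\cos(\omega\log s+\varphi)\,W(dx,ds),\tag{7.5}
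$$
where $\varphi$ is uniform and independent of $W$.

*The model.* Let $N_1$ jump only at the integers, with
$$
N_1(k)=k+\Big\lfloor\max_{j=0,\dots,k}\big(j+X(j)\big)\Big\rfloor .
$$
For $d=k-j>0$ and $z>0$, the Gaussian tail bound gives
$$
\mathbb P\big(X(j)-X(k)>d+z\big)\le e^{-(d+z)^2/(8d)}\le e^{-z/2}.
$$
A union bound over $j<k\le n$ then yields
$$
\max_{k\le n}|N_1(k)-2k-X(k)|=O_P(\log n).\tag{7.6}
$$
Take $\mu_1=1$ and $e_{1,k}=0$. Let $\eta_{1,l}$ vanish except at the strictly increasing indices $l=N_1(k)$, where it is chosen so that $H_1(N_1(k))=2k+X(k)-N_1(k)$. Take $N_2(t)=\lfloor t\rfloor$, $\mu_2=0$ and $\eta_{2,k}=0$, with i.i.d. standard normal $e_{2,k}$ independent of $(W,W')$.

By (7.5) and (7.6), Assumptions 2.1 and 2.2 hold with $\gamma=1/2$, and $A=G+B$. The returns $r_k=2+X(k)-X(k-1)+e_{2,k}$ are stationary.

*Weak dependence.* The return $r_k$ depends only on the noises $W,W',e_2$ up to time $k$. Let $r_k'$ be obtained from it by discarding the widths $s>s_0=h/(2\log h)$. Then
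$$
\mathbb E(r_k-r_k')^2\le\int_{s_0}^\infty q(s)\,\frac{ds}s\le\frac2{s_0}.
$$
Moreover, $r_k'$ depends only on the noises after time $k-1-s_0-s_0\log s_0$, which exceeds $k-h$ for large $h$. Replacing each $r_j$ by $r'_j$ inside $g$ therefore makes the covariance in (4.1) vanish. The replacement changes that covariance by at most $2v\|f\|_\infty\mathrm{Lip}(g)\sqrt{2/s_0}$. So we may take $\theta_h=4\sqrt{(\log h)/h}$ for large $h$.

*The limiting ratio.* Given $\varphi$, the process $A$ is centered Gaussian with stationary increments and variance
$$
w(t)=t+\frac t2\Big\{\kappa(0)+\mathrm{Re}\big(\kappa(\omega)t^{2\mathrm i\omega}e^{2\mathrm i\varphi}\big)\Big\}.
$$
Hence $U=A(1)$ and $V=A(1)-2A(1/2)$ are conditionally independent, with positive variances $w(1)$ and $4w(1/2)-w(1)$. The ratio $U/|V|$ is thus conditionally Cauchy, and $D$ is continuous.

The scale of this Cauchy law depends on $\varphi$. Otherwise $w(1/2)/w(1)$ would be constant, and averaging over $\varphi$ would show that the constant is $1/2$. This would force $\kappa(\omega)(2^{-2\mathrm i\omega}-1)=0$, contrary to the choice of $\omega$. So $p(\varphi)=\mathbb P(U/|V|\le1\mid\varphi)$ is continuous and nonconstant, with mean $D(1)$.

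*Inconsistency.* By (7.4) with $s=1$ and a diagonal argument, we can choose even $b\to\infty$ with $n/b\to\infty$ so slowly that
$$
\sup_{0\le t\le n}\mathbb E\big|e^{\mathrm i\Phi(t,b)}-e^{\mathrm i\Phi(0,b)}\big|^2\to0 .
$$
The law of $(\omega\log b+\Phi(t,b),U_t,V_t)$ does not depend on $t$, and by (7.5) it converges to that of $(\varphi,U,V)$. Since $\delta_n\xrightarrow{\mathbb P}0$, it follows that $(\varphi_b,T_{n,b,t_n})\xrightarrow{d}(\varphi,U/|V|)$ for every sequence of integers $0\le t_n<M$. Averaging over the blocks gives
$$
\mathbb E\big[p(\varphi_b)\hat D_{n,b}(1)\big]\to\mathbb E[p(\varphi)^2]>D(1)^2 .
$$
If $\hat D_{n,b}$ were consistent, this limit would be $D(1)^2$. ∎
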